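\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\LSM}{\mathcal{LSM}}
\newcommand{\msp}{\textup{MAX-SUM-PROD-CSP}}
\newcommand{\maxprod}{\textup{MAX-PROD-CSP}}
\newcommand{\ncsp}{\textup{\#CSP}}
\newcommand{\nsat}{\textup{\#SAT}}
\newcommand{\maxnsat}{\textup{MAX-\#SAT}}
\newcommand{\shp}{\#\mathrm{P}}
\newcommand{\nppp}{\mathrm{NP}^{\mathrm{PP}}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\leT}{\leq_{\mathrm{T}}}
\newcommand{\eqT}{\equiv_{\mathrm{T}}}

\begin{document}
\sloppy

\begin{center}
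{\Large\bf Optimization, Marginalization, and a Trichotomy for\\[1mm]
Weighted Constraint Satisfaction Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
We classify the problem of maximizing, over some variables, the sum over the remaining variables of a product of constraints. In probabilistic inference this problem is called marginal MAP. For every finite set of nonnegative rational constraints on every finite domain, it is solvable in polynomial time, or equivalent to $\nsat$, or complete for $\nppp$, under Turing reductions. The last case arises when some symmetric objective function has no symmetric optimal solution. The main ingredient is an algorithm that uses polynomially many counting queries to maximize exactly any $\shp$ function whose negative logarithm has a fixed cyclic fractional polymorphism. For Boolean constraints with free unary constraints, the middle category consists of the log-supermodular constraint sets that are not of product type. In general, the boundary between the upper two categories is undecidable.

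\medskip
\noindent{\bf keywords:} optimization problem, constraint satisfaction problem, marginal MAP, trichotomy, counting complexity, fractional polymorphism
\end{quote}

\section{Maximization by a Sum-of-Products Measure}\label{sec:intro}

Since the 1990s, optimization problems have been classified in whole families, indexed by the set $\FF$ of constraints that an instance may use. Creignou \cite{Cre95} and Khanna, Sudan, Trevisan, and Williamson \cite{KSTW01} did this for Boolean constraint satisfaction problems (CSPs) whose measure is a sum of constraint values. Yamakami \cite{Yam11} took the product of the values instead. He proposed a division of the resulting problems $\maxprod(\FF)$ into easy, hard, and intermediate ones, using a variant of a gadget calculus for counting in which maximization replaces summation.

The product measure alone does not sustain that intermediate category. Its upper bound in \cite{Yam11}, MAX-PROD-FLOW, becomes a minimum cut problem after taking logarithms. More generally, logarithms lead to valued CSPs, whose classification has only two categories \cite{CCJK06,KO15,KKR17,Bul17,Zhu20}. Summing the product over all assignments gives the counting problem $\ncsp(\FF)$, which also has only two categories \cite{Bul13,DR13,CCL16}. We show that three categories appear when maximization and summation are both present.

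Fix a finite domain $D$ and a finite set $\FF$ of functions $f:D^k\to\mathbb{Q}^{\geq0}$ of various arities.

\medskip
$\msp(\FF)$:
\begin{itemize}
\item {\sc Instance:} a finite list $I$ of constraints from $\FF$, applied to \emph{decision variables} $x_1,\dots,x_n$ and \emph{hidden variables} $y_1,\dots,y_m$.
\item {\sc Solution:} an assignment $x\in D^n$ to the decision variables.
\item {\sc Measure:} $Z_I(x)=\sum_{y\in D^m}\prod_{f\in I}f(x,y)$, where each $f$ reads the variables to which it is applied.
\end{itemize}
The task is to output an optimal solution and its measure. We obtain $\maxprod(\FF)$ when $m=0$ and $\ncsp(\FF)$ when $n=0$. We call the functions $Z_I$ the \emph{marginals} of $\FF$.

This is the \emph{marginal MAP} problem for graphical models. With unrestricted constraints, its threshold version is $\nppp$-complete \cite{LGM98,PD04}. Its standard complete form is $\maxnsat$, which asks for the $x$ that maximizes the number of $y$ satisfying a circuit $\Phi(x,y)$. Earlier work has examined restrictions on the underlying graph \cite{PD04} and methods of approximation \cite{DGR02,LI13,XLEGS16}. We know of no earlier classification by constraint sets, even on the Boolean domain.

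Two properties of $\FF$ determine the answer. Following Cai, Chen, and Lu \cite{CCL16}, we call $\FF$ \emph{balanced} if, whenever a marginal is written as a matrix by splitting its variables into two groups, any two rows are proportional or have disjoint supports. Next, let $p$ be the least prime greater than $|D|$. We say that $\FF$ \emph{breaks symmetry} if some marginal is invariant under a permutation of its variables of order $p$, while none of its maximizers is fixed by that permutation. Otherwise $\FF$ \emph{preserves symmetry}. We write $\leT$ and $\eqT$ for polynomial-time Turing reducibility and equivalence.

\begin{theorem}\label{thm:main}
Let $\FF$ be a finite set of nonnegative rational constraints on a finite domain.
\begin{enumerate}
\item If $\FF$ is balanced, then $\msp(\FF)$ is solvable in polynomial time.
\item Otherwise, if $\FF$ preserves symmetry, then $\msp(\FF)\eqT\nsat$.
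\item Otherwise, $\msp(\FF)\eqT\maxnsat$.
\end{enumerate}
\end{theorem}

These three degrees are distinct unless $\mathrm{P}=\mathrm{PP}$ or $\mathrm{P}^{\mathrm{PP}}=\nppp$. For instance, the equation $x\oplus y=z$ falls in the first category and the implication $x\to y$ in the second. The single Horn clause $x\wedge y\to z$ falls in the third, although its $\maxprod$ is trivial. Indeed, its marginals include $h=(2,2,2,1)$ and $u=(1,2)$, where values are listed in lexicographic order. The function $\prod_{i\in\mathbb{Z}_3}u(x_i)h(x_i,x_{i+1})^2$ equals $64$ at $000$, $8$ at $111$, and $128$ at $100$.

The classification becomes explicit in the setting of \cite{Yam11}. There $D=\{0,1\}$, and a star indicates that arbitrary unary constraints may be used. We take these to be rational and given in binary. Let $\ED$ consist of the products of unary constraints, equalities, and disequalities. Let $\LSM$ consist of the \emph{log-supermodular} constraints, which satisfy $f(x\vee y)f(x\wedge y)\geq f(x)f(y)$.

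\begin{theorem}\label{thm:boolean}
Let $\FF$ be a finite set of constraints on $\{0,1\}$. If $\FF\subseteq\ED$, then $\msp^*(\FF)$ is solvable in polynomial time. Otherwise, it is Turing equivalent to $\nsat$ if $\FF\subseteq\LSM$, and to $\maxnsat$ if $\FF\not\subseteq\LSM$.
\end{theorem}

Balance is decidable \cite{CCL16}. The second criterion, in contrast, has no effective form.

\begin{theorem}\label{thm:undecidable}
It is undecidable, given $D$ and $\FF$, whether $\FF$ breaks symmetry. Hence, unless $\mathrm{P}^{\mathrm{PP}}=\nppp$, no algorithm determines the degree of $\msp(\FF)$ from $\FF$.
\end{theorem}

The central point of Theorem \ref{thm:main} is the upper bound in the middle category. Preserving symmetry amounts to the tractability condition for valued CSPs \cite{KO15,KKR17}, imposed on all marginals. The algorithm of \cite{KKR17} is of no help, however, because $Z_I$ is a single constraint of unbounded arity and its linear program has exponential size. Replicating the hidden variables, as in \cite{DGR02,XLEGS16}, approximates the optimum, but polynomially many copies give only logarithmically many correct bits. We prove that, after the domains are suitably shrunk, near-optimality is certified by restrictions to boundedly many variables. The nearly optimal solutions can therefore be enclosed in a set with a short description. On that set we subtract the part of the optimum already known and approximate again, until every bit has been found.

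The lower bound has a different obstacle. A gadget that is correct for satisfiability may have any number of extensions, and under a maximum these factors cannot be removed by interpolation. We show that an encoding of bits of minimum rank carries the structure of a Boolean algebra, in which circuits can be simulated with no such factors.

\section{Formal Definitions and Basic Properties}

Throughout, $d=|D|\geq2$, and $p$ is the least prime greater than $d$.

\subsection{Constraints, Relations, and Operations}

A \emph{formula} over a set of nonnegative functions is a product of these functions, applied to variables, with some of the variables summed out. Its size is the total number of variables and factors. The marginals of $\FF$ are the functions defined by formulas over $\FF$, and a formula over marginals defines a marginal again.

For a nonnegative function $Z$, let $R_Z$ be its support and $\Opt(Z)$ the set of its maximizers. We write $EQ$ for the indicator of equality and $\Delta_a$ for the indicator of $a\in D$.

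An operation $g:D^k\to D$ is applied to tuples coordinatewise. It \emph{preserves} a relation $R$ if $g(x^1,\dots,x^k)\in R$ whenever all $x^i\in R$. It is \emph{cyclic} if $k\geq2$ and $g(a_1,\dots,a_k)=g(a_2,\dots,a_k,a_1)$ identically. Given a probability distribution $\omega$ on $k$-ary operations, we call $Z$ \emph{$\omega$-concave} if
\[
\mathbb{E}_{g\sim\omega}\,\ln Z\bigl(g(x^1,\dots,x^k)\bigr)\ \geq\ \frac1k\sum_{i=1}^k\ln Z(x^i)
\qquad\text{for all }x^1,\dots,x^k\in R_Z,
\]
where $\ln0=-\infty$. In the usual terminology, $\omega$ is a fractional polymorphism of $-\ln Z$. Every operation in the support of $\omega$ then preserves both $R_Z$ and $\Opt(Z)$.

The next lemma uses the duality argument that is standard for valued CSPs.

\begin{lemma}\label{lem:symmetry}
If $\FF$ preserves symmetry, then there is a distribution $\omega$ on cyclic $p$-ary operations such that all marginals are $\omega$-concave. If $\FF$ breaks symmetry, then there is a nonzero marginal $Z$ such that no cyclic $p$-ary operation preserves $\Opt(Z)$.
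\end{lemma}

\begin{proof}
For the second claim, let $Z$ and a permutation $\sigma$ witness that $\FF$ breaks symmetry. Clearly $Z$ is nonzero. If $x\in\Opt(Z)$ and $g$ is cyclic, then $g(x,\sigma x,\dots,\sigma^{p-1}x)$ is fixed by $\sigma$. So it lies outside $\Opt(Z)$, although all arguments lie inside.

For the first claim, a \emph{test} $T$ consists of a marginal $Z$ and tuples $x^1,\dots,x^p\in R_Z$. For a $p$-ary operation $g$, put
\[
L_T(g)=\sum_{j=0}^{p-1}\ln Z\bigl(g(x^{1+j},\dots,x^{p+j})\bigr)-\sum_{i=1}^p\ln Z(x^i),
\]
with superscripts taken modulo $p$. Regard $g$ as an assignment to variables indexed by $D^p$, and let $\sigma$ be the cyclic shift of $D^p$. Then $\exp L_T$ is a positive multiple of a $\sigma$-invariant marginal. The assignments fixed by $\sigma$ are the cyclic operations, and $L_T$ vanishes at every projection.

Let $\Omega$ be the set of cyclic $p$-ary operations at which every $L_T$ is finite. We need a distribution on $\Omega$ under which every $L_T$ has nonnegative mean. Suppose that there is none. By compactness and the minimax theorem, some finite nonnegative combination of the $L_T$ is negative throughout $\Omega$. (This is vacuous if $\Omega$ is empty.) For each cyclic $g\notin\Omega$, add a small positive multiple of an $L_T$ with $L_T(g)=-\infty$. As the inequalities are strict, we may make all coefficients rational, and then integral. The resulting function $L$ is negative at every cyclic operation and zero at the projections. Thus $\exp L$ is a multiple of a marginal that breaks symmetry, a contradiction.
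\end{proof}

A relation is \emph{pp-definable} from a set $\RR$ of relations if it can be defined from $\RR$ and equality by conjunction and existential quantification. We use two results of universal algebra. Both are explained in the survey \cite{BKW17}.

\begin{lemma}\label{lem:algebra}
Let $\RR$ be a set of relations on a finite set $C$.
\begin{enumerate}
\item {\rm\cite{Gei68}} A nonempty relation is pp-definable from $\RR$ if it is preserved by every operation that preserves all of $\RR$.
\item {\rm\cite{BJ01,BK12}} Suppose that $\RR$ contains all singletons and that, for some prime $p>|C|$, no cyclic $p$-ary operation preserves $\RR$. Then there are disjoint nonempty sets $C_0,C_1\subseteq C$ such that, for every nonempty $T\subseteq\{0,1\}^k$, the relation
$C_T=\bigcup_{t\in T}C_{t_1}\times\dots\times C_{t_k}$
is pp-definable from $\RR$.
\end{enumerate}
\end{lemma}

\subsection{Counting Problems and Optimization Problems}

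We need the following facts about counting.

\begin{lemma}\label{lem:counting}
Let $\FF$ be a finite set of nonnegative rational constraints.
\begin{enumerate}
\item {\rm\cite{CCL16}} If $\FF$ is balanced, then $\ncsp(\FF)$ is solvable in polynomial time. Otherwise it is $\shp$-hard.
\item {\rm\cite{DGJ09}} $\ncsp(\FF\cup\{\Delta_a:a\in D\})\leT\ncsp(\FF)$.
\end{enumerate}
\end{lemma}

Our reference problem for the highest category is the following.

\medskip
$\maxnsat$:
\begin{itemize}
\item {\sc Instance:} a circuit $\Phi(x,y)$ of NAND gates.
\item {\sc Solution:} a Boolean assignment to $x$.
\item {\sc Measure:} the number $\#\Phi(x)$ of Boolean $y$ with $\Phi(x,y)=1$.
\end{itemize}
Its threshold version is complete for $\nppp=\mathrm{NP}^{\shp}$ \cite{LGM98}. Binary search for the optimum, followed by prefix search for a solution, therefore gives
\begin{equation}\label{eq:upper}
\msp(\FF)\leT\maxnsat.
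\end{equation}
The same holds for the starred problem.

Adding $EQ$ to $\FF$ does not change the complexity of $\msp(\FF)$. One merges the variables joined by $EQ$, and makes the merged variable a decision variable if any of its members was one.

\subsection{Limit-Constructibility}

Call a function $g:D^k\to\mathbb{R}^{\geq0}$ with algebraic values \emph{limit-constructible} from $\FF$ if, given $t$, one can produce in time polynomial in $t$ an instance $I$ and a rational $\alpha>0$ with $|\alpha Z_I-g|\leq2^{-t}$ everywhere. Let $\KK(\FF)$ be the set of these functions. This is a form of the efficient definability of \cite{BDGJM13}. The passage to the set of maximizers below is the max-implementation of \cite{BH12}.

\begin{lemma}\label{lem:construct}
\begin{enumerate}
\item Fix finitely many members of $\KK(\FF)$. Given $t$ and a formula of size $s$ over them, one can produce in time polynomial in $s+t$ a pair $(I,\alpha)$ such that $\alpha Z_I$ is within $2^{-t}$ of the function defined by the formula.
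\item $\KK(\FF)$ is closed under formulas and under multiplication by positive algebraic numbers.
\item If $g\in\KK(\FF)$ is nonzero, then the indicator of $\Opt(g)$ is in $\KK(\FF)$.
\item If a binary $M\in\KK(\FF)$ is a nonzero symmetric positive semidefinite matrix, then the orthogonal projection onto its top eigenspace is in $\KK(\FF)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), approximate each factor to within $2^{-t-cs}$, for a large enough constant $c$. Claim (2) follows, since a fixed algebraic number can be approximated in polynomial time. For (3) and (4), the pointwise powers $(g/\max g)^j$ and the matrix powers $(M/\|M\|)^j$ are defined by formulas of size $O(j)$. They converge exponentially fast to the stated functions, so (1) applies with $j=O(t)$.
\end{proof}

\section{Proof of the Main Theorem}

\subsection{First Step: Balanced Constraints}

The polynomial-time case adapts the variable elimination of \cite{DR13,CCL16} to maximization.

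\begin{proposition}\label{prop:easy}
If $\FF$ is balanced, then $\msp(\FF)$ is solvable in polynomial time.
\end{proposition}

\begin{proof}
Let $Z=Z_I$. By Lemma \ref{lem:counting}, we can sum $Z$ over all extensions of any partial assignment in polynomial time. Hence we can evaluate $Z$, and we can extend a partial assignment to a member of $R_Z$ whenever this is possible. We may assume that $Z$ is nonzero. Put
\[
W_i(x_1,\dots,x_i)=\max_{x_{i+1},\dots,x_n}Z(x)=\lim_{q\to\infty}\Bigl(\sum_{x_{i+1},\dots,x_n}Z(x)^q\Bigr)^{1/q}.
\]
The sums on the right are marginals with the same support as $W_i$. Proportionality of rows survives roots and limits. So any two rows $W_i(u,\cdot)$ that are positive at a common value $a$ are proportional. For each $a$ that occurs in coordinate $i$ of $R_Z$, there is thus a value $\beta_i(a)$ that maximizes $W_i(u,\cdot)$ for \emph{every} $u$ with $W_i(u,a)>0$.

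Suppose that $\beta_{i+1},\dots,\beta_n$ are known. We can then complete any extendible prefix of length $i$ optimally: for $j=i+1,\dots,n$, find any value $a$ that keeps the prefix extendible, and append $\beta_j(a)$. This evaluates $W_i$. To find $\beta_i(a)$, take one $x\in R_Z$ with $x_i=a$ and evaluate $W_i(x_1,\dots,x_{i-1},b)$ for all $b\in D$. After computing $\beta_n,\dots,\beta_1$ in this order, we complete the empty prefix.
\end{proof}

The remaining work is contained in the following proposition.

\begin{proposition}\label{prop:key}
\begin{enumerate}
\item Fix a distribution $\omega$ on cyclic operations of a common arity on $D$. Let $Z(I,x)$ be a $\shp$ function, where $x\in D^n$ and $n\leq|I|$ is specified by $I$. If $Z(I,\cdot)$ is $\omega$-concave for every $I$, then its maximum and a maximizer can be computed from $I$ in polynomial time with a $\nsat$ oracle.
\item If $\FF$ breaks symmetry, then $\maxnsat\leT\msp(\FF)$.
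\end{enumerate}
\end{proposition}

Its two parts are proved in Sections \ref{sec:upper} and \ref{sec:lower}. They imply the main theorem at once.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first case is Proposition \ref{prop:easy}. In the second case, the subproblem $\ncsp(\FF)$ is $\shp$-hard by Lemma \ref{lem:counting}(1). For the converse reduction, scale the constraints to have integer values. Then $Z_I(x)$ is a $\shp$ function, and Lemma \ref{lem:symmetry} lets us apply Proposition \ref{prop:key}(1). The third case follows from Proposition \ref{prop:key}(2) and \eqref{eq:upper}.
\end{proof}

\subsection{Second Step: Exact Maximization by Counting}\label{sec:upper}

Fix $\omega$ as in Proposition \ref{prop:key}(1). Let $Z:D^n\to\mathbb{R}^{\geq0}$ be nonzero and $\omega$-concave, with $n\geq1$. Write $Z^*=\max Z$ and $R=R_Z$, and let $A_v$ be the set of values that occur in coordinate $v$ of $R$. A \emph{pattern} is an assignment to a set of coordinates, and its size is the size of that set.

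The structural result behind the algorithm is the following.

\begin{proposition}\label{prop:local}
There are positive integers $k$ and $c$, depending only on $\omega$, and a box $B=B_1\times\dots\times B_n\subseteq D^n$ with the following properties.
\begin{enumerate}
\item $B$ can be computed in polynomial time, given one tuple $y\in R$ with $y_v=a$ for each $v$ and each $a\in A_v$.
\item $B$ contains a maximizer of $Z$.
\item Let $x\in B$ and $0\leq\theta<Z^*$. If every pattern of $x$ of size at most $k$ extends to some $y\in B$ with $Z(y)\geq Z^*-\theta$, then $Z(x)\geq Z^*-n^c\theta$.
\end{enumerate}
\end{proposition}

We shrink the domains by unary polynomial maps, an idea used by Mar\'oti \cite{Mar10} for decision CSPs. We then prove a quantitative form of the interpolation argument of Baker and Pixley \cite{BP75}. Define the \emph{loss} of $x$ as
\[
\ell(x)=\ln\bigl(Z^*/Z(x)\bigr)\in[0,\infty].
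\]

\begin{lemma}\label{lem:ops}
There are a distribution $\nu$ on binary operations with support $H$, an operation $g$ of some arity $N\geq2$, an operation $h_0\in H$, and a number $w\in(0,1]$, all depending only on $\omega$, such that:
\begin{enumerate}
\item $\mathbb{E}_{h\sim\nu}\,\ell(h(x,y))\leq\ell(x)$ for all $x,y\in R$;
\item $\ell(g(x^1,\dots,x^N))\leq w^{-1}\max_i\ell(x^i)$ for all $x^1,\dots,x^N\in R$;
\item $g(a,\dots,a,b,a,\dots,a)=h_0(a,b)$ for all $a,b\in D$ and every position of $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be the arity of $\omega$, and put $\omega_1=\omega$. To sample from $\omega_{t+1}$, choose $g'\sim\omega$ and $g\sim\omega_t$ independently, apply the same $g$ to $m$ disjoint blocks of arguments, and apply $g'$ to the results. By induction, $Z$ is $\omega_t$-concave. Also by induction, using that $g'$ is cyclic, every $g$ in the support of $\omega_t$ satisfies (3) with some binary operation $h_g$ in place of $h_0$.

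Let $\nu_t$ be the distribution of $h_g$. For $x,y\in R$,
\[
\mathbb{E}_{h\sim\nu_t}\,\ell(h(x,y))\leq(1-m^{-t})\,\ell(x)+m^{-t}\ell(y).
\]
There are finitely many binary operations, so a subsequence of the $\nu_t$ converges. Its limit $\nu$ satisfies (1). Choose any $h_0\in H$, and then $t$ and $g$ with $h_g=h_0$ and $w=\omega_t(g)>0$. Since losses are nonnegative, $\omega_t$-concavity gives (2).
\end{proof}

In particular, every $h\in H$ preserves $R$ and each $A_v$. By a \emph{map} we mean a tuple $\varphi=(\varphi_1,\dots,\varphi_n)$ of functions $\varphi_v:A_v\to A_v$, acting coordinatewise. Let $\PPP$ be the smallest set of maps that contains the identity and the constant maps with values in $R$, and contains $h(\varphi,\psi)$ whenever $\varphi,\psi\in\PPP$ and $h\in H$. Its members send $R$ into $R$, and it is closed under composition. Let $\SSS\subseteq\PPP$ be the monoid generated under composition by the maps
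\[
x\mapsto h(x,\psi(x))\qquad(h\in H,\ \psi\in\PPP).
\]

For each $v$, choose $\varphi^{(v)}\in\SSS$ whose $v$-th component has the smallest possible image. Put
\[
e=\varphi^{(1)}\circ\dots\circ\varphi^{(n)},\qquad B_v=e_v(A_v).
\]
Composition does not increase the size of an image, so $|B_v|$ is minimal for every $v$. Consequently,
\begin{equation}\label{eq:injective}
\text{$\varphi_v$ is injective on $B_v$ for every $\varphi\in\SSS$ and every $v$,}
\end{equation}
since otherwise $\varphi\circ e$ would have a smaller image in coordinate $v$.

Call $r\in\SSS$ \emph{normal} if, for every $v$, we have $r_v(A_v)\subseteq B_v$ and $r_v(h_0(a,a))=a$ for all $a\in B_v$.

\begin{lemma}\label{lem:normal}
For every $z\in R$ there is a normal map $r$ with $\ell(r(z))\leq\ell(z)$.
\end{lemma}

\begin{proof}
Choose $\varphi\in\SSS$ so that $z'=\varphi(z)$ has least loss in the orbit $\SSS z$. For each $\psi\in\PPP$, the points $h(z',\psi(z'))$ with $h\in H$ lie in this orbit. By Lemma \ref{lem:ops}(1), their mean loss is at most $\ell(z')$. So all of them have least loss in the orbit. Repeating this argument gives $\ell(\chi(z'))=\ell(z')\leq\ell(z)$ for every $\chi\in\SSS$.

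The map $\eta(x)=h_0(x,x)$ belongs to $\SSS$. Put $r=(e\varphi\eta)^{d!-1}e\varphi$, where juxtaposition denotes composition. By \eqref{eq:injective}, the $v$-th component of $e\varphi\eta$ permutes $B_v$. Hence $r\eta=(e\varphi\eta)^{d!}$ is the identity on $B$, and $r$ is normal. Finally, $r(z)=\chi(z')$ for some $\chi\in\SSS$.
\end{proof}

The next lemma says that a single wrong argument is forgotten after $d$ rounds, whichever normal maps are used.

\begin{lemma}\label{lem:forget}
Let $r^1,\dots,r^d$ be normal maps, let $a,b_0\in B_v$, and put $b_i=r^i_v(h_0(a,b_{i-1}))$ for $1\leq i\leq d$. Then $b_d=a$.
\end{lemma}

\begin{proof}
Once the sequence reaches $a$, it stays there. If it never does, then $b_i=b_j=b\neq a$ for some $i<j$. Let $\psi^i$ be a constant map whose value $y\in R$ has $y_v=b$. For $i<l\leq j$, define
\[
\psi^l(x)=r^l\bigl(h_0(x,\psi^{l-1}(x))\bigr).
\]
These maps belong to $\SSS$. Induction gives $\psi^l_v(a)=b_l$, and normality gives $\psi^l_v(b)=b$. Thus $\psi^j_v(a)=\psi^j_v(b)$, contrary to \eqref{eq:injective}.
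\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
(1) The $v$-th components of the maps in $\SSS$ are built from the identity, the constants in $A_v$, and the operations in $H$. An expression with smallest image can therefore be fixed in advance for each of the finitely many possible sets $A_v$. Replacing each constant $a$ in it by the given tuple with $y_v=a$ yields $\varphi^{(v)}$. Maps are stored and composed as tables.

(2) Apply Lemma \ref{lem:normal} to a maximizer $z$.

(3) Put $k=N^d$. For a set $K$ of coordinates, let $\ell_K$ be the least loss of a point of $B$ that agrees with $x$ on $K$. Suppose that $|K|>k$. Partition $K$ into sets $K_1,\dots,K_k$, each of size at least $|K|/(2k)$. We claim that
\begin{equation}\label{eq:recursion}
\ell_K\leq w^{-d}\max_j\ell_{K\setminus K_j}.
\end{equation}

We may assume that the right side is finite. Let $y^j\in B\cap R$ attain $\ell_{K\setminus K_j}$, and place $y^1,\dots,y^k$ at the leaves of a complete $N$-ary tree of depth $d$. At each inner node, apply $g$ to the points at its children, and then apply a normal map supplied by Lemma \ref{lem:normal}. Every node receives a point of $B\cap R$. By Lemma \ref{lem:ops}(2), the largest loss grows by a factor of at most $w^{-1}$ per level.

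Consider a coordinate $v\in K_j$. Every leaf other than $y^j$ has the value $x_v$ there. By normality, so does every node off the path from $y^j$ to the root. By Lemma \ref{lem:ops}(3), the values along this path obey the recurrence of Lemma \ref{lem:forget} with $a=x_v$. The root therefore agrees with $x$ on $K$, which proves \eqref{eq:recursion}.

Each use of \eqref{eq:recursion} multiplies the size of $K$ by at most $1-1/(2k)$. Starting from all $n$ coordinates, we reach sets of size at most $k$ within $\lceil2k\ln n\rceil$ steps. Hence $\ell(x)\leq n^c\max_{|K|\leq k}\ell_K$ for a constant $c$. By Bernoulli's inequality,
\[
Z(x)\geq Z^*(1-\theta/Z^*)^{n^c}\geq Z^*-n^c\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}(1)]
Write $Z=Z(I,\cdot)$, and assume that $n\geq1$. A \emph{pattern set} is a subset of $D^n$ specified by forbidding some patterns of size at most $k$. Its description has polynomial length, and fixing coordinates in a pattern set gives a pattern set. For a pattern set $S$ and $j\geq0$ in unary, $\sum_{x\in S}Z(x)^j$ is a $\shp$ function. By the binomial theorem, the oracle therefore lets us compute $\sum_{x\in S}(Z(x)-b)^q$, for an integer $b$ in binary and $q$ in unary.

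We first test whether $Z$ is zero. If it is not, we find the tuples required in Proposition \ref{prop:local}(1) by fixing one coordinate at a time, and we compute $B$.

The algorithm maintains a pattern set $S\subseteq B$ and an integer $b\geq0$ such that
\begin{equation}\label{eq:invariant}
\Opt(Z)\cap B\subseteq S\qquad\text{and}\qquad Z(x)\geq b\ \text{ for all }x\in S.
\end{equation}
Initially $S=B$ and $b=0$. Let $G=Z^*-b$ be the unknown gap. Put $q=8dn^{c+1}$ and compute
\[
T=\sum_{x\in S}(Z(x)-b)^q,\qquad\text{so that}\qquad G^q\leq T\leq d^nG^q.
\]
If $T=0$, then $Z^*=b$ and every point of $S$ is optimal. We find one by fixing coordinates, and stop.

Otherwise, for each pattern $\pi$ of size at most $k$, compute the same sum $T_\pi$ over the points of $S$ that extend $\pi$. Forbid $\pi$ if $T_\pi<d^{-n}T$, and let $S'\subseteq S$ be the resulting pattern set. A pattern of a maximizer in $B$ has $T_\pi\geq G^q\geq d^{-n}T$, so all these maximizers remain in $S'$.

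Conversely, a pattern that is not forbidden extends to some $y\in S$ with $(Z(y)-b)^q\geq d^{-2n}G^q$. For this $y$,
\[
Z(y)\geq b+d^{-2n/q}G\geq Z^*-\frac{G}{4n^c}.
\]
Proposition \ref{prop:local}(3) now gives $Z(x)\geq Z^*-G/4=b+3G/4$ for every $x\in S'$.

The integer $G'=\lfloor T^{1/q}\rfloor$ satisfies $G\leq G'\leq d^{n/q}G\leq3G/2$. Since $Z$ has integer values, \eqref{eq:invariant} holds for $S'$ and $b'=b+\lceil G'/2\rceil$. We repeat with these in place of $S$ and $b$. The gap is a nonnegative integer and is at least halved in every round. Thus the algorithm stops after at most $\log_2Z^*+2$ rounds, which is polynomial in $|I|$.
\end{proof}

\subsection{Third Step: Simulating Circuits}\label{sec:lower}

Assume now that $\FF$ breaks symmetry. We may also assume that $EQ\in\FF$.

Let $\RR=\{R_g:g\in\KK(\FF)\}$. By Lemma \ref{lem:construct}, this set is closed under pp-definitions and contains $\Opt(g)$ for every nonzero $g\in\KK(\FF)$. By Lemma \ref{lem:symmetry}, no cyclic $p$-ary operation preserves $\RR$.

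Among the unary operations that preserve $\RR$, choose one, $e$, with smallest image. After passing to a power, $e$ is the identity on its image $C=e(D)$. Put
\[
\FF'=\FF\cup\{\Delta_a:a\in C\}.
\]

\begin{lemma}\label{lem:pin}
Every $g\in\KK(\FF')$ has a maximizer with all coordinates in $C$. Moreover, the maximum of a formula of size $s$ over finitely many fixed members of $\KK(\FF')$ can be computed to within $2^{-t}$, in time polynomial in $s+t$, with an oracle for $\msp(\FF)$.
\end{lemma}

\begin{proof}
Let $U\subseteq D^C$ consist of the restrictions $\varphi|_C$ of the unary operations $\varphi$ that preserve $\RR$. Every operation preserving $\RR$ preserves $U$, so $U\in\RR$ by Lemma \ref{lem:algebra}(1). Take a function in $\KK(\FF)$ with support $U$, and let $\chi\in\KK(\FF)$ be the indicator of its maximizers.

For $z=\varphi|_C\in U$, the map $e\varphi$ permutes $C$, by the minimality of $C$. Hence $\psi_z=(e\varphi)^{d!-1}e$ preserves $\RR$, has image $C$, and sends the tuple $z$ to the tuple $\id_C$. Since $R_\chi\in\RR$ is a nonempty subset of $U$, it follows that $\chi(\id_C)=1$.

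Let $Z'$ be a marginal of $\FF'$. Introduce decision variables $z_a$ for $a\in C$, and replace each factor $\Delta_a(y)$ by $EQ(y,z_a)$. This gives a marginal $Z$ of $\FF$ with $Z'(x)=Z(\id_C,x)$. Put $W(z,x)=\chi(z)Z(z,x)$. If $W$ is zero, then so is $Z'$. Otherwise $\Opt(W)\in\RR$. Applying $\psi_z$ to a maximizer $(z,x)$ of $W$ then gives a maximizer $(\id_C,x')$ with all coordinates of $x'$ in $C$. In both cases $\max Z'=\max W$, and $Z'$ attains its maximum over $C$.

The last property passes to limits, which proves the first claim. The second follows by applying Lemma \ref{lem:construct}(1) first over $\FF'$, and then over $\FF$ to the resulting function $W$.
\end{proof}

Restrict the relations of $\RR$ to $C$ and add all singletons. If a cyclic $p$-ary operation $g$ preserved these relations, then $g(e(a_1),\dots,e(a_p))$ would be a cyclic operation preserving $\RR$. So Lemma \ref{lem:algebra}(2) provides sets $C_0,C_1\subseteq C$. Put $D_b=e^{-1}(C_b)$ for $b\in\{0,1\}$, and note that $D_b\cap C=C_b$.

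Take a pp-definition of $C_T$. Replace each restricted relation by a function in $\KK(\FF)$ whose support is the unrestricted relation, each singleton by some $\Delta_a$, and each quantifier by a sum over $D$. Since $e$ preserves $\RR$ and fixes $C$, we obtain $g_T\in\KK(\FF')$ such that
\begin{equation}\label{eq:gT}
\text{$g_T$ is positive on $C_T$, and $e$ maps the support of $g_T$ into $C_T$.}
\end{equation}

These functions express the right logical conditions. However, we control neither their positive values nor their behavior outside $C$, where hidden variables may still range. To deal with both difficulties, we represent values by vectors.

An \emph{encoding} is a family $(u_s)_{s\in\Sigma}$ of nonnegative unit vectors in $\mathbb{R}^D$, indexed by a set $\Sigma\supseteq\{0,1\}$, such that:
\begin{itemize}
\item the supports are pairwise disjoint, and each is contained in $D_0$ or in $D_1$;
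\item the support of $u_b$ contains $C_b$ for $b\in\{0,1\}$;
\item the projection $P=\sum_su_su_s^{\top}$ belongs to $\KK(\FF')$.
\end{itemize}
The entries of the $u_s$ are then algebraic.

\begin{lemma}\label{lem:encoding}
Let $M\in\KK(\FF')$ be a symmetric matrix that is positive on $C_0\times C_1$ and vanishes outside $(D_0\times D_1)\cup(D_1\times D_0)$. Then the top eigenspace of $M^2$ has a basis that is an encoding.
\end{lemma}

\begin{proof}
The projection $P$ onto this eigenspace lies in $\KK(\FF')$ by Lemma \ref{lem:construct}(4). Every nonzero irreducible block of $M^2$ lies inside $D_0$ or inside $D_1$. By the Perron--Frobenius theorem, the top eigenspace is spanned by the positive unit eigenvectors of those blocks that attain the top eigenvalue.

The set $C_0\cup C_1$ lies in one connected component of the bipartite graph of $M$. If this component has biadjacency matrix $A$, it contributes the irreducible blocks $AA^\top$ and $A^\top A$, which have the same largest eigenvalue. By Lemma \ref{lem:pin}, $P$ has a positive entry in $C\times C$. So one of these two blocks attains the top eigenvalue, and hence both do. Their eigenvectors are $u_0$ and $u_1$.
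\end{proof}

By \eqref{eq:gT}, the lemma applies to $g_{\neq}(a,b)\,g_{\neq}(b,a)$, so an encoding exists. \emph{We fix an encoding with $|\Sigma|$ as small as possible.}

Put $\tau_s=\sum_au_s(a)^3$ and $v_s=u_s/\tau_s$. The \emph{lift} of $\gamma:\Sigma^k\to\mathbb{R}^{\geq0}$ is the function
\[
\hat\gamma=\sum_{s\in\Sigma^k}\gamma(s)\,v_{s_1}\otimes\dots\otimes v_{s_k}
\]
on $D^k$. With $v_s\cdot v_t$ denoting the pointwise product, the normalization gives
\[
P(v_s\cdot v_t)=\begin{cases}v_s&\text{if }s=t,\\0&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad\sum_aP(a,a)\,v_s(a)=1.
\]
By the first identity, identifying two arguments of $\gamma$ corresponds to identifying them in $\hat\gamma$ and applying $P$ to the merged argument. By the second, summing out an argument of $\gamma$ corresponds to summing it out of $\hat\gamma$ with the weight $P(a,a)$. Lifting also commutes with products on disjoint variables. Consequently:

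\begin{quote}
$(\ast)$ If a formula on the domain $\Sigma$ mentions each of its variables in some factor, then its lift is defined by a formula over $P$ and the lifts of its factors. For a fixed finite set of factors, this formula is computable in polynomial time.
\end{quote}

The \emph{bit} of $s\in\Sigma$ is the $b$ for which $u_s$ is supported in $D_b$. Call $\gamma$ a \emph{gadget} for a nonempty relation $T\subseteq\{0,1\}^k$ if $\hat\gamma\in\KK(\FF')$, if $\gamma$ is positive on $T$, and if the bits of every tuple in the support of $\gamma$ form a tuple of $T$.

Every such $T$ has a gadget, since applying $P$ to each argument of $g_T$ produces the lift of one. For $b\in\{0,1\}$, the indicator of $b\in\Sigma$ is a gadget, since $P\Delta_a$ is a positive multiple of $v_b$ when $a\in C_b$. By $(\ast)$, a formula of gadgets is a gadget for the corresponding pp-defined relation, provided that relation is nonempty.

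The minimality of $\Sigma$ leaves gadgets very little freedom.

\begin{lemma}\label{lem:rigid}
There is an involution $s\mapsto\bar s$ of $\Sigma$ whose permutation matrix $J$ is a gadget for disequality. Moreover:
\begin{enumerate}
\item every gadget for equality is a diagonal matrix;
\item every gadget for $\{0,1\}$ or for $\{0,1\}^2$ that is invariant under the involution in each argument is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma$ be any symmetric gadget for disequality. Lemma \ref{lem:encoding} applies to $\hat\gamma$. The top eigenspace of the matrix $\hat\gamma^2$ lies in the span of the $u_s$, and by minimality it has dimension at least $|\Sigma|$. So it is the whole span.

In the basis $(u_s)$, the operator $\hat\gamma$ has the matrix $\bigl(\gamma(s,t)/(\tau_s\tau_t)\bigr)$. This matrix is nonnegative and symmetric, and its square is a positive multiple of the identity. It is therefore a multiple of a permutation matrix. The same reasoning applies to the pointwise square of $\gamma$, which has the same support. Dividing the nonzero entries shows that \emph{$\gamma$ itself is a multiple of a permutation matrix}.

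A symmetric gadget for disequality exists: multiply any gadget for disequality pointwise by its transpose. Scaling it gives $J$. The identity matrix $E=J^2$ is then a gadget for equality.

(1) Let $M$ be a gadget for equality. Then $M^\top JM$ is a symmetric gadget for disequality, and hence a positive multiple of a permutation matrix. Thus the nonnegative matrix $M$ has a nonnegative inverse. This means that $M$ has exactly one nonzero entry in each row and column. The same holds for the pointwise product of $M$ and $E$, which is another gadget for equality. So $M$ is diagonal. The entries of $M^\top JM$ also show that $M(s,s)M(\bar s,\bar s)$ does not depend on $s$.

(2) For a unary $\gamma$, apply the last observation to $\gamma(s)E(s,t)$. It shows that $\gamma(s)^2=\gamma(s)\gamma(\bar s)$ is constant. For a binary $\gamma$, the unary case shows that $\sum_t\gamma(s,t)^j$ is independent of $s$ for every $j\geq1$. So all rows of $\gamma$ have the same multiset of entries. The row $\gamma(0,\cdot)$ is an invariant unary gadget, and is therefore constant.
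\end{proof}

\begin{lemma}\label{lem:boolean}
There is a binary operation $\uparrow$ on $\Sigma$ such that the indicator of its graph is a gadget. For some $r\geq1$, there is an isomorphism from $(\Sigma,\uparrow)$ to $\{0,1\}^r$ with coordinatewise NAND that sends $0$ and $1$ to the corresponding constant tuples.
\end{lemma}

\begin{proof}
Let $\gamma(s,t,z)$ be a gadget for the graph of NAND. The matrix $\sum_{s,t}\gamma(s,t,z)\gamma(s,t,z')$ is a gadget for equality, so it is diagonal. Hence each pair $(s,t)$ has at most one $z$ with $\gamma(s,t,z)>0$. Put $\beta(s,t)=\sum_z\gamma(s,t,z)$ and
\[
\gamma'(s,t,z)=\gamma(s,t,z)\,\beta(\bar s,t)\,\beta(s,\bar t)\,\beta(\bar s,\bar t).
\]
By Lemma \ref{lem:rigid}(2), $\sum_z\gamma'(s,t,z)$ is a positive constant. After scaling, $\gamma'$ is thus the indicator of the graph of a total operation $\uparrow$. This operation agrees with NAND on $\{0,1\}$.

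Suppose that two terms in $\uparrow$ define the same nonconstant function on $\{0,1\}$. Count the assignments from $\Sigma$ to their variables under which they take the values $z$ and $z'$. This count is a gadget for equality, so it vanishes for $z\neq z'$. The two terms therefore agree on $\Sigma$. In particular, writing $s'$ for $s\uparrow s$, we have
\[
s''=s,\qquad s\uparrow(t\uparrow t')=s',\qquad
\bigl(s\uparrow(t\uparrow z)\bigr)'=(t'\uparrow s)\uparrow(z'\uparrow s).
\]
These are Sheffer's axioms for Boolean algebras \cite{She13}, and a finite Boolean algebra is a power of the two-element one. The last assertion follows from $1=0\uparrow0'$ and $0=1'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}(2)]
Let $\Phi(x,y)$ be an instance of $\maxnsat$ with $x=(x_1,\dots,x_n)$. We build a formula on the domain $\Sigma$ with free variables $x_1,\dots,x_n$ and $\tilde x_1,\dots,\tilde x_n$. It sums over the variables $y_j$ and over one variable for each gate. Its factors are $J(x_i,\tilde x_i)$ for each $i$, $E(y_j,y_j)$ for each $j$, the indicator of the graph of $\uparrow$ for each gate, and the indicator of $1$ on the output.

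Let $x$ be Boolean and let $\tilde x$ be its complement. By Lemma \ref{lem:boolean}, the circuit run in $\Sigma$ consists of $r$ independent Boolean runs with the same $x$. So the formula has the value $(\#\Phi(x))^r$. At all other Boolean values of $(x,\tilde x)$ it is zero.

By $(\ast)$, the lift is a formula of polynomial size over fixed members of $\KK(\FF')$. By Lemma \ref{lem:pin}, it attains its maximum on $C^{2n}$. Among the $v_s$, only $v_0$ and $v_1$ are nonzero somewhere on $C$. Put $\mu_b=\max_{a\in C}v_b(a)>0$. Each pair $(x_i,\tilde x_i)$ contains one $0$ and one $1$, so the maximum of the lift is
\[
(\mu_0\mu_1)^n\Bigl(\max_x\#\Phi(x)\Bigr)^r.
\]
Here $r$, $\mu_0$, and $\mu_1$ are fixed algebraic constants. Lemma \ref{lem:pin} computes this number to within $2^{-t}$. A suitable $t=O(n)$ determines the integer $\max_x\#\Phi(x)$. A maximizer is found by fixing the $x_i$ one at a time with the indicators of $0$ and $1$, or by substituting for them in $\Phi$.
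\end{proof}

\section{Testing the Criterion}

We now prove the two theorems that accompany the classification.

\begin{proof}[Proof of Theorem \ref{thm:boolean}]
If $\FF\subseteq\ED$, an instance splits into components joined by equalities and disequalities. Each component has at most two consistent assignments. We take the heavier one if the component contains a decision variable, and the sum of the weights otherwise.

Suppose that $\FF\not\subseteq\ED$. Dyer, Goldberg, and Jerrum \cite{DGJ09} showed that Boolean $\ncsp$ is $\shp$-hard unless all constraints lie in $\ED$ or all are multiples of indicators of affine relations. So $\ncsp(\FF\cup\{(1,2)\})$ is $\shp$-hard.

If $\FF\subseteq\LSM$, then all marginals are log-supermodular, because unary constraints are, and because this property is closed under products and summation \cite{AD78,BDGJM13}. The marginals are thus $\omega$-concave for the uniform distribution $\omega$ on $\{\wedge,\vee\}$. After clearing denominators, Proposition \ref{prop:key}(1) applies.

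Otherwise, multiply a constraint outside $\ED$ by a constraint outside $\LSM$, on disjoint variables. The product $f$ lies in neither class. By \cite{BDGJM13}, every nonnegative Boolean function is then a limit of functions defined by formulas over $f$, $EQ$, and nonnegative unary functions. Hence finitely many rational unary constraints give a marginal $g$ as close as we like to $(1,2,2,1)$. No constant assignment maximizes $g(x_1,x_2)g(x_2,x_3)g(x_3,x_1)$. So this finite extension of $\FF$ breaks symmetry, and Proposition \ref{prop:key}(2) and \eqref{eq:upper} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undecidable}]
A probabilistic automaton has a state set $Q$, a rational stochastic matrix $A_\sigma$ for each letter $\sigma$, a start state $q_0$, and a set of accepting states. Given such an automaton and a rational $\lambda\in(0,1)$, it is undecidable whether some word is accepted with probability greater than $\lambda$ \cite{Paz71}. We construct a set $\FF$ that breaks symmetry exactly when such a word exists.

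Add a letter $\#$ with $A_\#(q,q_0)=1/\lambda$ for accepting $q$, and with all other entries zero. Let $U=Q\times\{1,2,3\}$, and call the second coordinate the color. Consider the following matrices on $U$. For each letter $\sigma$, including $\#$, one matrix acts by $A_\sigma$ on the state and keeps the color. One further matrix keeps the state and moves to each of the other two colors with probability $1/2$.

Choose an integer $m$ with $\lambda m\geq4$ and $|U|\,m\,(4/(\lambda m))^{3/2}\leq1$, and put $L=|U|m$. The domain is the disjoint union of $X=U\times\{1,\dots,m\}$ and a three-element set $Y$. Give the elements $s\in Y$ the weight pairs
\[
(\alpha_s,\beta_s)=\Bigl(\frac12,\frac12\Bigr),\quad\Bigl(L,\frac3{8L}\Bigr),\quad\Bigl(\frac3{8L},L\Bigr),
\]
so that $\sum_s\alpha_s\beta_s=1$. For each of the matrices $A$ on $U$, let $\FF$ contain the binary constraint $f_A$ with
\[
f_A\bigl((u,i),(u',i')\bigr)=A(u,u')/m,\qquad f_A(s,t)=\alpha_s\beta_t\quad(s,t\in Y),
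\]
and with value zero on mixed pairs. An instance is a directed multigraph. In an assignment of nonzero weight, each connected component takes values only in $X$ or only in $Y$. Along a directed path, summing over the inner vertices gives $\alpha_s\beta_t$ on $Y$. On $X$ it gives $1/m$ times an entry of the product of the matrices.

\smallskip
\emph{Suppose that no word is accepted with probability greater than $\lambda$.} Then every product of our matrices has entries at most $1/\lambda$. Indeed, the segment between two consecutive letters $\#$ contributes its acceptance probability divided by $\lambda$.

Consider a component that contains a decision variable and an arc. Call a vertex \emph{plain} if it is hidden and has in-degree and out-degree one, and \emph{special} otherwise. The arcs decompose into directed paths between special vertices, with plain inner vertices. On $X$, each path contributes at most $1/(\lambda m)$.

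For a special vertex $v$ with out-degree $a$ and in-degree $b$, define
\[
(\xi_v,\zeta_v)=
\begin{cases}
\bigl((\lambda m)^{-(a+b)/2},\ \max_s\alpha_s^a\beta_s^b\bigr)&\text{if $v$ is a decision variable,}\\[1mm]
\bigl(L(\lambda m)^{-(a+b)/2},\ \sum_s\alpha_s^a\beta_s^b\bigr)&\text{if $v$ is hidden.}
\end{cases}
\]
The best value of the component on $X$ is at most $\prod_v\xi_v$. Its best value on $Y$ equals $\prod_v\zeta_v$. Since $\zeta_v\geq2^{-(a+b)}$, the choice of $m$ gives $\xi_v\leq\zeta_v$ for decision variables and for hidden variables with $a+b\geq3$. The remaining special vertices have $a=0$ or $b=0$, and for them $\zeta_v\geq L\geq\xi_v$.

Every marginal therefore attains its maximum on $Y^n$, where it is a product of positive unary functions. Its maximizers in $Y^n$ form a product of sets. Order $Y$ and take the least element of each of these sets. The resulting maximizer is fixed by every permutation of the variables that leaves the marginal invariant. So $\FF$ preserves symmetry.

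\smallskip
\emph{Suppose that a word $w$ is accepted with probability greater than $\lambda$.} Take the path labeled $\#(w\#)^j$, with its two ends as the decision variables. As $j$ grows, the nonzero values of this marginal on $X$ tend to infinity, while its values on $Y$ do not change. For large $j$, the projection of its maximizers onto the final vertex is
\[
X_0=\{q_0\}\times\{1,2,3\}\times\{1,\dots,m\}.
\]
On $X_0$, the support of the color-changing constraint says that the colors differ.

If $\FF$ preserved symmetry, Lemma \ref{lem:symmetry} would give a cyclic $p$-ary operation $g$ that preserves both $X_0$ and this support. Choose $a_1,\dots,a_p\in X_0$ whose colors properly color a cycle of length $p$. Then $g(a_1,\dots,a_p)$ and $g(a_2,\dots,a_p,a_1)$ have different colors, although they are equal. So $\FF$ breaks symmetry.

The second assertion of the theorem follows from Lemma \ref{lem:symmetry} and Proposition \ref{prop:key}.
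\end{proof}

This completes the classification for one maximization followed by one summation. Proposition \ref{prop:local} makes no use of the way in which $Z$ is presented. It may therefore also help with longer alternations of the two operations, whose classification we leave open.

\end{document}
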